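# Exact tail conditions for the distance correlation $t$-test in high dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The distance correlation $t$-test of Székely and Rizzo is studied under independence. One vector has $p$ iid coordinates with finite variance, or is a linear image of such a vector with bounded normalized spectrum. We identify a truncated moment $\eta(n,p)$ that governs the Student approximation. If $p\to\infty$ and $\eta(n,p)\to0$, the approximation is valid for sample sizes $n\ge4$, fixed or growing, conditionally on any second sample with nonzero modified distance variance. For nondecreasing sample sizes $n(p)\ge6$, the condition is also necessary for this property. The critical tail exponent is $8/3$ for fixed $n\ge6$, and $3$ for validity uniformly in $n$. Finite variance alone, the hypothesis of the original theorem, is insufficient for every fixed $n\ge4$. If both vectors follow the model, with regularly varying tails of exponent greater than two, and the sample size and both dimensions diverge, then the statistic is asymptotically standard normal if and only if the smaller of the two truncated moments tends to zero.

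*AMS subject classifications:* primary 62G10; secondary 62H20, 60F05.

*Keywords:* distance correlation, high dimension, heavy tails, Student distribution, phase transition.

## 1. Introduction

Financial returns and genomic measurements often combine high dimension with heavy tails. They may have to be tested for dependence on a variable of a quite different kind, such as a single response or a label. The distance correlation $t$-test is attractive for such data because it needs no resampling. This paper determines how heavy the tails may be, for a given sample size and dimension, before its Student reference distribution fails.

### 1.1. Overview and background

Distance correlation was introduced by Székely, Rizzo and Bakirov [13]. Székely and Rizzo [11] corrected its bias and transformed it to a statistic $\mathcal T_n$. Their Theorem 1(i) concerns independent vectors $\mathbf X\in\mathbb R^p$ and $\mathbf Y\in\mathbb R^q$ with iid coordinates of positive finite variance. It asserts that, for fixed $n\ge4$ and $p,q\to\infty$, the limit of $\mathcal T_n$ is Student $t$ with $n(n-3)/2-1$ degrees of freedom.

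The closest later results are those of Zhu et al. [14] and Gao et al. [6]. In [14] the coordinates may be dependent, both dimensions diverge, and $n$ is fixed or grows slowly. For fixed $n$, squared distances are assumed to have relative fluctuations $o_P(p^{-1/3})$, which is verified under fourth moment conditions. In [6] a normal limit, with rates, is proved when $n\to\infty$ and $p+q\to\infty$. The general theorem there assumes moment ratio conditions on the centered distances of both vectors, and its explicit versions require more than four moments. The authors of [6] leave open the exact phase transition of the null distribution of $\mathcal T_n$ as $n,p,q$ diverge.

We obtain exact conditions in a linear model that contains the iid model of [11]. Let $\xi$ be a standardized coordinate, or innovation, of $\mathbf X$, and put

$$
\eta(n,p)=p\,E\min\{p^{-3/2}\xi^4,\ |\xi|,\ n\}. \tag{1.1}
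$$

Theorem 1 shows that $p\to\infty$ and $\eta(n,p)\to0$ give the Student approximation conditionally on every nondegenerate second sample. Nothing is assumed about the dimension, moments or coordinates of $\mathbf Y$. For nondecreasing $n(p)\ge6$ the converse also holds. In particular, $E|\xi|^{8/3}<\infty$ suffices for fixed $n$, and $E|\xi|^3<\infty$ suffices uniformly over all $n\ge4$.

Theorem 2 gives converses for the unconditional distribution. It treats identically distributed vectors at fixed $n\ge6$, and it locates the phase transition asked for in [6] when both vectors follow our model with regularly varying tails of exponent above two. Proposition 1 shows that Theorem 1(i) of [11] is false as stated, for every $n\ge4$.

The results of [6,14] include dependence structures outside our model, and we do not give convergence rates. A critical tail exponent of three is known for a different problem, namely spectral statistics of sample correlation matrices [2,7,8].

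### 1.2. Preliminaries and notation

Throughout, $\mathbf X_1,\dots,\mathbf X_n$ are iid copies of $\mathbf X$, and the sample $\mathbf Y_1,\dots,\mathbf Y_n$ is independent of them. Write $a_{ij}=|\mathbf X_i-\mathbf X_j|$, $b_{ij}=|\mathbf Y_i-\mathbf Y_j|$ and $\nu=n(n-3)/2$. We use the following model.

**(M)** For each $p$, $\mathbf X=\boldsymbol\mu_p+\Gamma_p\mathbf Z$, where $\Gamma_p$ is a $p\times p$ matrix. The coordinates of $\mathbf Z$ are iid copies of a variable $\xi$ whose law does not depend on $p$, with $E\xi=0$ and $E\xi^2=1$. The matrix $M=\Gamma_p^T\Gamma_p$ has trace $p$ and operator norm at most a constant $K$.

The statistic is scale invariant, so the trace condition is only a normalization. The case $M=I$ gives iid coordinates.

The letters $c,C$ denote positive constants, independent of sample size and dimension, that may change from line to line. Inequalities involving them are asserted for large $p$. Convergence in distribution is written $\Rightarrow$.

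Section 2 defines the statistic and explains the exponent $8/3$. The results are stated in Section 3, applied to time series in Section 4, and summarized in Section 5. The Appendix contains the proofs.

## 2. Definitions and motivation

### 2.1. The modified distance correlation statistic

An *array* is a family $x=(x_{ij})$ indexed by unordered pairs of distinct elements of $\{1,\dots,n\}$. We set $\langle x,y\rangle=\sum_{i<j}x_{ij}y_{ij}$ and $|x|^2=\langle x,x\rangle$. Arrays of the form $x_i+x_j$ are called *additive*. Their orthogonal complement $\mathcal H_n$ consists of the arrays with zero row sums, and has dimension $\nu$.

The orthogonal projection $\Pi$ onto $\mathcal H_n$ is the $\mathcal U$-centering of [12]. In this notation the statistics of [11] are

$$
\mathcal R_n^*=\frac{\langle\Pi a,\Pi b\rangle}{|\Pi a|\,|\Pi b|},\qquad
\mathcal T_n=\sqrt{\nu-1}\,\frac{\mathcal R_n^*}{\sqrt{1-(\mathcal R_n^*)^2}} .
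$$

We put $\mathcal R_n^*=0$ if its denominator vanishes, and $\mathcal T_n=\pm\infty$ if $\mathcal R_n^*=\pm1$.

**Definition 1.** The *worst-case error* of the Student approximation is

$$
\Delta(n,p)=\sup_{b:\ \Pi b\ne0}\ \sup_{x\in\mathbb R}\big|P(\mathcal T_n\le x)-P(t_{\nu-1}\le x)\big|,
$$

where $b$ ranges over nonrandom arrays.

Restricting $b$ to Euclidean distance arrays does not change $\Delta$. Indeed, for $B\in\mathcal H_n$ and small $t>0$, the numbers $1+tB_{ij}$ are the edge lengths of a simplex, and their projection is $tB$. Conditioning on an arbitrary second sample gives

$$
\sup_x\big|P(\mathcal T_n\le x)-P(t_{\nu-1}\le x)\big|\le\Delta(n,p)+P(\Pi b=0). \tag{2.1}
$$

### 2.2. Motivation

Take $M=I$ and $s_i=|\mathbf Z_i|^2$. Up to additive arrays, a formal expansion gives

$$
-a_{ij}\approx\frac{\mathbf Z_i^T\mathbf Z_j}{\sqrt{2p}}+\frac{(s_i-p)(s_j-p)}{4(2p)^{3/2}}.
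$$

The first term has an isotropic Gaussian limit. This produces the Student law against any fixed direction $\Pi b$, so only one vector needs to be high dimensional.

The second term is not additive. It is lost in formula (A.6) of [11], where a Taylor remainder is shown to be only $o_P(\sqrt p)$. The term is negligible when $s_i$ has fluctuations $o_P(p^{3/4})$, that is, relative fluctuations $o_P(p^{-1/4})$. If $\xi$ has tail exponent $\alpha\in(2,4)$, the fluctuations have order $p^{2/\alpha}$. This suggests the threshold $\alpha=8/3$. When $n$ grows, the most extreme observations also matter, and the threshold moves.

## 3. Exact conditions for the $t$-test in high dimension

The main result, Theorem 1, links $\Delta(n,p)$ to $\eta(n,p)$. We first state the four lemmas on which it rests; they are proved in Appendices A.1–A.4. Model (M) is in force throughout.

**Lemma 1.** *Let $S$ be a random element of $\mathcal H_n$ whose law is invariant under permutations of $\{1,\dots,n\}$. For every fixed $B\in\mathcal H_n$,*

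$$
E\big[\langle S,B\rangle^2\ \big|\ |S|\big]=|S|^2|B|^2/\nu .
$$

Let $\kappa^2=\operatorname{tr}(M^2)/p$, so that $1\le\kappa^2\le K$. Put $s_i=\sum_rM_{rr}Z_{ir}^2$ and let $m$ be a median of $s_1$. Define

$$
D_i=|s_i-m|,\qquad \varphi_i=|s_i^{1/4}-m^{1/4}|,\qquad A=-\frac{\sqrt2}{\kappa}\,\Pi a,
$$

$$
g_{ij}=\frac{\mathbf Z_i^TM\mathbf Z_j}{\kappa\sqrt p},\qquad
v_{ij}=\frac{\sqrt2}{4\kappa}\int_m^{s_i}\!\!\int_m^{s_j}(x+y)^{-3/2}\,dy\,dx .
$$

The weak law of large numbers with bounded weights gives $s_1/p\to1$ in probability, and hence $m/p\to1$.

**Lemma 2.** *As $p\to\infty$, the following hold.*

(i) *$A=\Pi(g+v+e)$, where $e_{ij}=e_p(\mathbf Z_i,\mathbf Z_j)$ for a symmetric function $e_p$, and $Ee_{12}^2\to0$. Also $|v_{ij}|\le2\varphi_i\varphi_j$.*

(ii) *The variables $g_{12}^2$ are uniformly integrable. For any nonrandom arrays $B$ with $|B|=1$, and with $n$ allowed to vary, $\langle g,B\rangle\Rightarrow N(0,1)$.*

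(iii) *If $n\to\infty$, then $|\Pi g|^2/\nu\to1$ in $L^1$.*

We use (1.1) for all real $n\ge1$, and write

$$
n_0=\min(n,\sqrt p),\qquad \ell=n_0^{1/2}p^{3/4}.
$$

**Lemma 3.** (i) $E\min(\varphi_1^2,n)\le C\eta(n,p)$.

(ii) $p^{-3/2}E\min(D_1^2,\ell^2)\ge c\min\{\eta(n_0,p),1\}-Cp^{-1/2}$.

For the converse, group the observations into consecutive pairs. For $1\le k<l\le n/2$, define the contrast

$$
x[kl]=\tfrac12\big(x_{2k-1,2l-1}-x_{2k-1,2l}-x_{2k,2l-1}+x_{2k,2l}\big).
$$

Then $x[kl]=\langle x,B_{kl}\rangle$ for orthonormal arrays $B_{kl}\in\mathcal H_n$. In particular, $A[kl]=g[kl]+v[kl]+e[kl]$ does not depend on $n$.

**Lemma 4.** *Let $J_p=E\operatorname{sign}(A[12]A[13]A[23])$. If $J_p\to0$ as $p\to\infty$ through all integers, then $\eta(1,p)\to0$.*

**Theorem 1.** *Suppose that $\mathbf X$ satisfies (M).*

(i) *Along any sequence of pairs $(n,p)$ with $n\ge4$ and $p\to\infty$, the condition $\eta(n,p)\to0$ implies $\Delta(n,p)\to0$.*

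(ii) *If $n=n(p)\ge6$ is nondecreasing and $p\to\infty$ through all integers, then*

$$
\Delta(n,p)\to0\quad\Longleftrightarrow\quad\eta(n,p)\to0 .
$$

The theorem is proved in Appendix A.5, and the next corollary in Appendix A.6.

**Corollary 1.** *Suppose that $\mathbf X$ satisfies (M).*

(i) *For fixed $n\ge6$, $\Delta(n,p)\to0$ if and only if*

$$
x^{8/3}P(|\xi|>x)\to0\qquad(x\to\infty). \tag{3.1}
$$

*Condition (3.1) is also sufficient for $n=4,5$.*

(ii) *$\sup_{n\ge4}\Delta(n,p)\to0$ if and only if $x^3P(|\xi|>x)\to0$.*

These conditions are not an artifact of taking the worst second sample. They remain necessary in the following settings with two random samples.

**Theorem 2.** *Let the two samples be iid and independent of each other.*

(i) *Suppose that $\mathbf X$ satisfies (M), $\mathbf Y$ has the same law as $\mathbf X$, and $n\ge6$ is fixed. Then $\mathcal T_n\Rightarrow t_{\nu-1}$ as $p\to\infty$ if and only if (3.1) holds.*

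(ii) *Suppose that $\mathbf X\in\mathbb R^p$ and $\mathbf Y\in\mathbb R^q$ each satisfy (M), with innovations $\xi$ and $\xi'$ and functions $\eta_X$ and $\eta_Y$ given by (1.1). Suppose that $P(|\xi|>x)$ and $P(|\xi'|>x)$ are regularly varying with indices less than $-2$. Along any sequence with $n,p,q\to\infty$,*

$$
\mathcal T_n\Rightarrow N(0,1)\quad\Longleftrightarrow\quad\min\{\eta_X(n,p),\eta_Y(n,q)\}\to0 .
$$

We do not prove that (3.1) is necessary for every law of $\xi$ when $n=4$ or $5$. Even for these sample sizes, however, it cannot be weakened to boundedness of $x^{8/3}P(|\xi|>x)$.

**Proposition 1.** *There is a symmetric $\xi$ with variance one and $P(|\xi|>x)=O(x^{-8/3})$ with the following property. If $p=q$ and all coordinates of $\mathbf X$ and $\mathbf Y$ are iid copies of $\xi$, then for no fixed $n\ge4$ does $\mathcal T_n$ converge in distribution to $t_{\nu-1}$.*

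Theorem 2 and Proposition 1 are proved in Appendices A.7 and A.8.

**Example 1.** Let $P(|\xi|>x)\sim cx^{-\alpha}$ with $\alpha>2$. Let $\mathbf Y$ have the same law as $\mathbf X$, and let $n(p)\ge6$ be nondecreasing. For $\alpha<4$, direct integration shows that $\eta(n,p)$ has exact order

$$
p^{(8-3\alpha)/8}\,n_0^{(4-\alpha)/4}.
$$

Theorem 2 gives the following classification.

| Tail exponent | The error of the Student approximation tends to zero |
|---|---|
| $2<\alpha\le8/3$ | for no such sequence $n(p)$ |
| $8/3<\alpha\le3$ | if and only if $n=o\big(p^{(3\alpha-8)/(8-2\alpha)}\big)$ |
| $\alpha>3$ | for every such sequence $n(p)$ |

For standardized $t_3$ coordinates, the exact requirement is $n=o(\sqrt p)$.

**Remark 1.** If $a_{ij}$ is replaced by $a_{ij}^2$, the projected array is exactly $-2\kappa\sqrt p\,\Pi g$. The proof of Theorem 1(i), with $v=e=0$, shows that the resulting statistic has worst-case error tending to zero uniformly in $n\ge4$ under (M) alone. This statistic is of the RV type discussed in [14].

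## 4. Application to time series

Suppose that $n$ independent units are each followed for $p$ periods, and that the record of a unit is

$$
X(t)=\mu(t)+\sum_{j=0}^{t-1}\psi_jZ_{t-j},\qquad t=1,\dots,p .
$$

Assume that the innovations are iid copies of $\xi$, that $\psi_0\ne0$, and that $\sum_j|\psi_j|<\infty$. Causal ARMA series started from zero, with an arbitrary common trend, are of this form.

The filter matrix has operator norm at most $\sum_j|\psi_j|$ and squared Frobenius norm at least $p\psi_0^2$. After rescaling, (M) holds with $K=(\sum_j|\psi_j|)^2/\psi_0^2$.

If $E|\xi|^3<\infty$, Corollary 1(ii) therefore applies. As $p\to\infty$, the $t$-test has asymptotically correct conditional size for any number $n\ge4$ of units and any second sample with $\Pi b\ne0$. The second variable may be a scalar, a label, or another series without finite moments. This application requires independent replicates; it does not cover windows taken from a single record.

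## 5. Summary

In model (M), the Student approximation needs only one high dimensional vector, together with the condition $\eta(n,p)\to0$. For nondecreasing $n(p)\ge6$, this condition is necessary and sufficient for validity against all nondegenerate second samples. Its critical tail exponent moves from $8/3$ at fixed $n$ to $3$ when $n$ reaches order $\sqrt p$. The unconditional distribution has the same boundary in the two settings of Theorem 2.

All results concern the null distribution. General necessity for $n=4,5$ remains open.

## Appendix. Proofs of statements

### A.1. Proof of Lemma 1

Condition on $|S|$ and let $\Sigma$ be the matrix with entries $E[S_{ij}S_{kl}]$. An entry depends only on $\#(\{i,j\}\cap\{k,l\})$. Thus $\Sigma$ is a linear combination of the identity, the matrix of these intersection sizes, and the matrix of ones. The last two have additive rows, so they annihilate $\mathcal H_n$. Hence $\Sigma=\Sigma\Pi$ is a multiple of $\Pi$, and its trace is $|S|^2$. $\square$

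### A.2. Proof of Lemma 2

We use two facts about quadratic forms $Q$ in iid copies of $\xi$ whose symmetric coefficient matrices have zero diagonal.

First, if $EQ^2=1$ and the operator norm of the matrix tends to zero, then $Q\Rightarrow N(0,1)$ (de Jong [4, Theorem 5.2]).

Second, the squares of all such forms with $EQ^2\le1$ are uniformly integrable. To see this, replace each $\xi_r$ by its truncated and recentered version $\tilde\xi_r$, obtaining $\tilde Q$. Orthogonality gives $E(Q-\tilde Q)^2\le E(\xi_1\xi_2-\tilde\xi_1\tilde\xi_2)^2$, which is small when the truncation level is high. At a fixed level, $E\tilde Q^4$ is uniformly bounded by the Hanson–Wright inequality.

(i) Put $o_i=\mathbf Z_i^TM\mathbf Z_i-s_i$ and

$$
\delta_{ij}=a_{ij}^2-s_i-s_j=o_i+o_j-2\mathbf Z_i^TM\mathbf Z_j .
$$

This form has zero diagonal and $E\delta_{12}^2\le8Kp$. Thus $\delta_{12}^2/p$ is uniformly integrable. Let

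$$
\tilde e_{ij}=a_{ij}-\sqrt{s_i+s_j}-\frac{\delta_{ij}}{2\sqrt{2p}}.
$$

On $\{s_1\ge p/2\}$ we have

$$
\tilde e_{12}=\frac{\delta_{12}}{\sqrt p}\left(\frac{\sqrt p}{a_{12}+\sqrt{s_1+s_2}}-\frac1{2\sqrt2}\right).
$$

The factor in parentheses is bounded on this event and tends to zero in probability. Hence $E[\tilde e_{12}^2;s_1\ge p/2]\to0$.

Choose $T$ with $E\min(\xi^2,T)\ge3/4$. Hoeffding's inequality for $\sum_rM_{rr}\min(Z_{1r}^2,T)$ gives $P(s_1<p/2)\le e^{-cp}$. We always have $\tilde e_{12}^2\le2|\delta_{12}|+\delta_{12}^2/(4p)$. Cauchy–Schwarz for the first term and uniform integrability for the second give $E[\tilde e_{12}^2;s_1<p/2]\to0$.

The mixed derivative of $\sqrt{x+y}$ is $-\frac14(x+y)^{-3/2}$. Thus $-\sqrt{s_i+s_j}$ and $\kappa v_{ij}/\sqrt2$ differ by an additive array. The array $o_i+o_j$ is also additive, so the decomposition holds with $e=-\sqrt2\,\tilde e/\kappa$. The bound on $v$ follows by integrating $(x+y)^{-3/2}\le2^{-3/2}(xy)^{-3/4}$.

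(ii) The $g_{ij}$ are orthonormal, and uniform integrability follows from the second fact. Regard $B$ as a symmetric matrix with zero diagonal. The form $\langle g,B\rangle$ has variance one and matrix $(B\otimes M)/(2\kappa\sqrt p)$, whose operator norm is at most $K/\sqrt p$. The first fact applies.

(iii) The average of the $g_{ij}^2$ is a $U$-statistic with mean one and uniformly integrable kernel. After truncation of the kernel at a fixed level, its variance is $O(1/n)$. It therefore tends to one in $L^1$. Finally, $|g|^2-|\Pi g|^2$ is nonnegative and has mean $n=o(\nu)$. $\square$

### A.3. Proof of Lemma 3

Write $s_1-s_2=\sum_r\zeta_r$, where the $\zeta_r=M_{rr}(Z_{1r}^2-Z_{2r}^2)$ are independent and symmetric. For $y>0$ define

$$
L(y)=p\,E\min(\xi^4/y^2,1),\qquad V(y)=\sum_rE\min(\zeta_r^2/y^2,1).
$$

Separating $|\xi|\le\sqrt p$ from $|\xi|>\sqrt p$ in (1.1) gives

$$
\eta(n_0,p)=n_0L(\ell),\qquad
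\eta(n,p)=\eta(n_0,p)+p\int_{n_0}^{n}P(|\xi|>x)\,dx. \tag{A.1}
$$

(i) Let $\chi$ be concave and nondecreasing on $[0,\infty)$, with $\chi(0)=0$. Jensen's inequality given the $|\zeta_r|$, followed by subadditivity of $\chi$, yields $E\chi((s_1-s_2)^2)\le\sum_rE\chi(\zeta_r^2)$. Also $P(D_1>y)\le2P(|s_1-s_2|>y)$, because $m$ is a median. Therefore

$$
E\chi(D_1^2)\le2E\chi((s_1-s_2)^2)\le4K^2p\,E\chi(\xi^4). \tag{A.2}
$$

We have

$$
\varphi_1^2\le\min(m^{-3/2}D_1^2,\ D_1^{1/2}). \tag{A.3}
$$

Now take $\chi(t)=\min(p^{-3/2}t,t^{1/4},n)$.

(ii) At least $p/(2K)$ of the $M_{rr}$ are at least $1/2$. The event $\{Z_{2r}^2\le2\}$ has probability at least $1/2$, and on it $Z_{1r}^4\le2(Z_{1r}^2-Z_{2r}^2)^2+8$. It follows that

$$
V(y)\ge cL(y)-Cp/y^2. \tag{A.4}
$$

Given the $|\zeta_r|$, the Paley–Zygmund inequality shows that $(s_1-s_2)^2\ge\frac12\sum_r\zeta_r^2$ with probability at least $1/12$. Hence

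$$
E\min\{(s_1-s_2)^2/y^2,1\}\ge\tfrac1{24}\Big(1-Ee^{-\sum_r\zeta_r^2/y^2}\Big)\ge\tfrac1{24}\big(1-e^{-V(y)/2}\big). \tag{A.5}
$$

The left side is at most $4E\min(D_1^2/y^2,1)$. Take $y=\ell$ and multiply by $n_0\ge1$ to get

$$
p^{-3/2}E\min(D_1^2,\ell^2)\ge c\min\{n_0V(\ell),1\}.
$$

By (A.1) and (A.4), $n_0V(\ell)\ge c\eta(n_0,p)-Cp^{-1/2}$. $\square$

### A.4. Proof of Lemma 4

Put $d_k=(s_{2k-1}-s_{2k})/(4\sqrt\kappa\,p^{3/4})$. Since $s_i/p\to1$ in probability,

$$
v[kl]=\frac{\sqrt2}{8\kappa}\int_{s_{2k}}^{s_{2k-1}}\!\!\int_{s_{2l}}^{s_{2l-1}}(x+y)^{-3/2}\,dy\,dx=d_kd_l\,(1+o_P(1)). \tag{A.6}
$$

The sign of $v[kl]$ is exactly that of $d_kd_l$. By Lemma 2(ii) and the Cramér–Wold device, any finite family of the $g[kl]$ converges to independent standard normal variables.

Suppose that $\eta(1,p)=L(p^{3/4})$ does not tend to zero. We show that $J_p$ does not tend to zero.

*Unbounded case.* Take a subsequence on which $\eta(1,p)\to\infty$. Then $V(p^{3/4})\to\infty$ by (A.4). Esseen's concentration inequality [5], applied to the independent summands of $s_1$, states that

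$$
\sup_xP(x\le s_1\le x+y)\le C\,V(y)^{-1/2}.
$$

Hence $|d_k|\to\infty$ in probability. With probability tending to one, each of the three $A[kl]$ has the sign of $d_kd_l$. Thus $J_p\to1$ on the subsequence.

*Bounded case.* Since $pP(\xi^2\ge p^{3/4})\le\eta(1,p)\le C$ for all $p$, we have $P(\xi^2>y)\le Cy^{-4/3}$. Thus $L(up^{3/4})\le Cu^{-4/3}$ for $u\ge1$, and (A.2) shows that $d_1$ is tight. Choose a subsequence on which $\eta(1,p)\ge c$ and $(d_1,d_2,d_3)$ converges in law to iid variables $(u_1,u_2,u_3)$. By (A.4) and (A.5), $P(u_1\ne0)>0$.

We claim that $(g[12],g[13],g[23])$ is asymptotically independent of $(d_1,d_2,d_3)$. The proof borrows the four-cycle argument for quasi-random graphs [3]. Extend the sample to an infinite iid sequence and let $\omega_k=(\mathbf Z_{2k-1},\mathbf Z_{2k})$. For fixed $t$, put $h_{kl}=e^{itg[kl]}-e^{-t^2/2}$. Two applications of Cauchy–Schwarz give, for all functions with $|f_1|,|f_2|\le1$,

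$$
\big|E[h_{12}f_1(\omega_1)f_2(\omega_2)]\big|^4\le E[h_{12}\bar h_{23}h_{34}\bar h_{14}].
$$

The right side tends to zero by joint normal convergence. Consider the joint characteristic function of the six variables in the claim. Conditioning on $\omega_3$, we may replace $e^{itg[12]}$ by $e^{-t^2/2}$ at a cost $o(1)$. The other two factors are replaced in the same way, which proves the claim.

Consequently $A[kl]\Rightarrow N_{kl}+u_ku_l$ jointly, where the $N_{kl}$ are iid standard normal and independent of the $u_k$. With $\Phi$ the standard normal distribution function,

$$
J_p\to E\prod_{1\le k<l\le3}\{2\Phi(u_ku_l)-1\}.
$$

The product has the sign of $(u_1u_2u_3)^2$, so the limit is positive. $\square$

### A.5. Proof of Theorem 1

Put $\theta=A/|A|$, with $\theta=0$ if $A=0$. Then $\mathcal R_n^*=\langle\theta,B\rangle$ for the unit array $B=-\Pi b/|\Pi b|$.

(i) Consider any sequence of unit arrays $B\in\mathcal H_n$. By passing to subsequences, we may assume that $n$ is constant or tends to infinity. Lemma 3(i) gives

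$$
E\min\Big(\frac1n\sum_i\varphi_i^2,1\Big)\le E\min(\varphi_1^2,n)\to0 .
$$

Since $|v|\le\sqrt2\sum_i\varphi_i^2$ and $E|e|^2=o(\nu)$, we obtain $|\Pi(v+e)|=o_P(\sqrt\nu)$. Lemma 1 and the conditional Chebyshev inequality then give $\langle\Pi(v+e),B\rangle=o_P(1)$.

If $n$ is constant, Lemma 2(ii) shows that $A$ converges to a standard Gaussian vector in $\mathcal H_n$. We may assume that $B$ converges. As in [11], the component of the Gaussian vector along the limit of $B$ is standard normal, and the squared norm of the orthogonal component is an independent $\chi^2_{\nu-1}$ variable. Hence $\mathcal T_n\Rightarrow t_{\nu-1}$.

If $n\to\infty$, Lemma 2 gives $\langle A,B\rangle\Rightarrow N(0,1)$ and $|A|/\sqrt\nu\to1$ in probability. Hence both $\mathcal T_n$ and $t_{\nu-1}$ converge to $N(0,1)$.

In both cases the limit is continuous, so the distribution functions converge uniformly.

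(ii) Sufficiency is part (i). Assume that $\Delta(n,p)\to0$.

*Step 1: the condition for fixed sample size.* Apply the assumption to unit arrays in the span of $B_{12},B_{13},B_{23}$. By Cramér–Wold, $\sqrt\nu(\theta[12],\theta[13],\theta[23])$ converges in law. The limit is standard normal if $n\to\infty$. Otherwise $n$ is eventually constant, and the limit consists of three coordinates of a uniform point on a sphere.

In either case $J_p\to0$, so Lemma 4 gives $\eta(1,p)\to0$. Since $\eta(n,p)\le n\eta(1,p)$, this settles bounded $n$. From now on, $n\to\infty$.

*Step 2: the contrasts of $v$ are small on average.* By (A.2) and (A.6), $v[12]=o_P(1)$, so $A[12]=O_P(1)$. Put $U_{kl}=\sqrt\nu\,\theta[kl]$. Since $U_{12}\Rightarrow N(0,1)$ and $A[12]=U_{12}|A|/\sqrt\nu$, we have $|A|/\sqrt\nu=O_P(1)$.

Lemma 1 gives $EU_{12}^2\le1$. Together with convergence to $N(0,1)$, this makes $U_{12}^2$ uniformly integrable. For fixed $\varepsilon>0$, exchangeability and Lemma 2 now imply

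$$
E\sum_{k<l}\big(U_{kl}^2+g[kl]^2+e[kl]^2\big)\mathbf 1\{|v[kl]|>\varepsilon\}=o(n^2).
$$

Use $v[kl]=U_{kl}|A|/\sqrt\nu-g[kl]-e[kl]$ for these terms. The remaining terms contribute at most $\varepsilon^2n^2$ to $\sum v[kl]^2$. As $\varepsilon$ is arbitrary,

$$
\sum_{k<l}v[kl]^2=o_P(n^2). \tag{A.7}
$$

*Step 3: $\eta(n_0,p)\to0$.* Let $\lambda_k$ be the length of the part of $[0,3p]$ lying between $s_{2k-1}$ and $s_{2k}$. The integral in (A.6) gives

$$
|v[kl]|\ge cp^{-3/2}\lambda_k\lambda_l. \tag{A.8}
$$

Set $r_k=\min(p^{-3/2}\lambda_k^2,n)$. Let $\Sigma_1,\Sigma_2$ be the sums of $r_k$ over two disjoint blocks of $\lfloor n/4\rfloor$ indices. By (A.7) and (A.8), $\Sigma_1\Sigma_2=o_P(n^2)$. The two sums are iid, so $\Sigma_1=o_P(n)$. Since $r_1\le n$,

$$
1-o(1)=Ee^{-\Sigma_1/n}\le\exp\{-\lfloor n/4\rfloor Er_1/(2n)\}.
$$

Thus $Er_1\to0$.

Given $s_1$, the median $m$ lies between $s_1$ and $s_2$ with probability at least $1/2$. On that event $\lambda_1\ge\min(D_1,p)$, because $m\le2p$. Hence $Er_1\ge\frac12p^{-3/2}E\min(D_1^2,\ell^2)$. Lemma 3(ii) gives $\eta(n_0,p)\to0$.

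*Step 4: the integral in (A.1).* Let

$$
\varepsilon_p=\sup_{j\ge p}\eta\big(\min\{n(j),\sqrt j\},j\big),
$$

which tends to zero by Step 3. If $\sqrt p\le x\le n(p)$, put $j=\lfloor x^2\rfloor\ge p$. Monotonicity gives $n(j)\ge x\ge\sqrt j$, and therefore

$$
j^{3/2}P(|\xi|>x)\le\eta(\sqrt j,j)\le\varepsilon_p .
$$

The last term of (A.1) is thus at most $Cp\,\varepsilon_p\int_{\sqrt p}^\infty x^{-3}dx$, which tends to zero. $\square$

### A.6. Proof of Corollary 1

We have $\eta(1,p)\le\eta(n,p)\le n\eta(1,p)$ and

$$
pP(|\xi|>p^{3/8})\le\eta(1,p)=4p^{-1/2}\int_0^{p^{3/8}}x^3P(|\xi|>x)\,dx .
$$

Thus, for fixed $n$, $\eta(n,p)\to0$ is equivalent to (3.1). Part (i) follows from Theorem 1.

By (A.1),

$$
\sup_n\eta(n,p)\le4p^{-1/2}\int_0^{\sqrt p}x^3P(|\xi|>x)\,dx+p\int_{\sqrt p}^\infty P(|\xi|>x)\,dx. \tag{A.9}
$$

This tends to zero if $x^3P(|\xi|>x)\to0$, and Theorem 1(i) gives sufficiency in (ii). For necessity, apply Theorem 1(ii) with $n=\max(6,\lceil\sqrt p\,\rceil)$, for which $\eta(n,p)\ge p^{3/2}P(|\xi|>\sqrt p)$. $\square$

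### A.7. Proofs of Theorem 2(i) and Proposition 1

Under (3.1), $\Delta(n,p)\to0$. Also $P(\Pi b=0)=P(\Pi a=0)\le2\Delta(n,p)$, since $t_{\nu-1}$ has no atom at zero. Sufficiency in Theorem 2(i) follows from (2.1).

Conversely, fix any $n\ge4$ and suppose that $\mathcal T_n\Rightarrow t_{\nu-1}$ for identically distributed samples. Then $P(A=0)\to0$. Let $\vartheta$ be a subsequential limit in law of $\theta$, and let $u$ be uniform on the unit sphere of $\mathcal H_n$. Take $\vartheta$, $u$ and their copies $\vartheta'$, $u'$ independent.

The variables $\langle\vartheta,\vartheta'\rangle$, $\langle\vartheta,u\rangle$ and $\langle u,u'\rangle$ then have the same law. The tensor identity underlying Sidelnikov's inequality [10] gives, for every $k$,

$$
\big|E\vartheta^{\otimes k}-Eu^{\otimes k}\big|^2=E\langle\vartheta,\vartheta'\rangle^k-2E\langle\vartheta,u\rangle^k+E\langle u,u'\rangle^k=0 .
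$$

Moments determine a law on the sphere, so

$$
\theta\Rightarrow u. \tag{A.10}
$$

For $n\ge6$ this implies $J_p\to0$. Lemma 4 and Appendix A.6 give (3.1), proving Theorem 2(i).

For Proposition 1, fix a large constant $\lambda$, choose a large integer $p_1$, and put $p_{j+1}=p_j^4$. Let $\xi$ be symmetric with

$$
P(\xi^2=\lambda p_j^{3/4})=1/p_j,\qquad j\ge1 .
$$

Place the remaining mass of $\xi^2$ at one point of $(0,2)$, chosen so that $E\xi^2=1$. Then $P(|\xi|>x)=O(x^{-8/3})$.

Let $p=p_j\to\infty$. Values of $Z_{ir}^2$ above $\lambda p^{3/4}$ occur with probability $o(1)$. The sum over $r$ of the values below that level has variance $O(p^{11/8})=o(p^{3/2})$. Hence, for constants $m_p$,

$$
s_i=m_p+\lambda p^{3/4}(N_i+o_P(1)),
$$

where the $N_i$ are iid binomial $(p,1/p)$.

Let $B'$ be obtained from $B_{12}$ by exchanging labels 2 and 3. The event $(N_1,N_2,N_3,N_4)=(1,1,0,0)$ has limiting probability $e^{-4}$. On it, (A.6) gives

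$$
\langle A,B_{12}\rangle=\langle g,B_{12}\rangle+o_P(1),\qquad
\langle A,B'\rangle=\langle g,B'\rangle+\lambda^2/16+o_P(1).
$$

Both contrasts of $g$ are asymptotically standard normal. For large $\lambda$, therefore,

$$
\liminf_jP\big(\lambda|\langle\theta,B_{12}\rangle|\le|\langle\theta,B'\rangle|\big)\ge e^{-4}/2 .
$$

Under (A.10), the limit would be $P(\lambda|G|\le|G'|)$ for standard normal variables with correlation $1/2$. This does not depend on $n$ and is less than $e^{-4}/2$ for large $\lambda$, a contradiction. $\square$

### A.8. Proof of Theorem 2(ii)

**Sufficiency.** We first show that $P(A=0)\to0$ under (M) whenever $n,p\to\infty$. Fix $r$. Apart from an event of probability $o(1)$, the equality $A=0$ forces

$$
\operatorname{sign}g[kl]=-\operatorname{sign}(d_k)\operatorname{sign}(d_l)\ne0,\qquad k<l\le r .
$$

At most $2^r$ sign patterns have this form, whereas all $2^{r(r-1)/2}$ patterns are asymptotically equally likely. Letting $r\to\infty$ proves the claim, which applies to both samples. Sufficiency follows from Theorem 1(i) and (2.1), on subsequences where the minimum is attained by the same vector.

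**Necessity.** Suppose that $\mathcal T_n\Rightarrow N(0,1)$ and that $\eta_X,\eta_Y\ge c$ along a subsequence. By (A.9), both tail exponents lie in $(2,3]$. We shall change the measure so that the numerator of the statistic moves further than Gaussian tails allow.

Each construction below is made for $\mathbf X$, and a prime denotes its counterpart for $\mathbf Y$. Inequalities hold eventually along the subsequence. The standard properties of regular variation that we use are in [1, Section 1.5].

*Step 1: scales.* Let $F(y)=pP(\xi^2>y)$. For $y\ge1$, Karamata's theorem gives $L(y)\le CF(y)$ and $\int_y^\infty F\le CyF(y)$. With (A.2), this yields

$$
P(D_1>y)\le CF(y),\quad E\min(D_1^2,y^2)\le Cy^2F(y),\quad E[D_1;D_1>y]\le CyF(y). \tag{A.11}
$$

Choose $y_0$ with $nF(y_0)\to1$, and put

$$
y_1=\min(p,y_0),\qquad \pi=F(y_1),\qquad \rho=y_1^2p^{-3/2},\qquad \sigma=\rho\pi .
$$

Then $y_1\to\infty$, $\pi\to0$ and $n\pi\ge1/2$.

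Karamata's theorem and (A.1) give $\eta(n,p)\le C\eta(n_0,p)$. Hence $c\le n_0L(\ell)\le CnF(\ell)$, and regular variation implies $\ell\le Cy_0$. Since $\ell\le p$, we get $\ell\le Cy_1$. Consequently

$$
c\le\eta(n_0,p)=p^{-3/2}\ell^2L(\ell)\le Cp^{-3/2}y_1^2L(y_1)\le C\sigma. \tag{A.12}
$$

*Step 2: truncation.* If $M_{rr}\ge1/2$, then $P(|\zeta_r|>y_1/4)\ge\frac12P(\xi^2>y_1)$. There are at least $p/(2K)$ such indices. Lévy's inequality $P(\max_r|\zeta_r|>y)\le2P(|\sum_r\zeta_r|>y)$, see [9, Proposition 2.3], therefore gives

$$
P(D_1>y_1/8)\ge c_1\pi
$$

for some $c_1>0$. By (A.11) and regular variation, we may fix $C_1\ge1$ such that $P(D_1>C_1y_0)\le c_1\pi/2$.

Let $P_0$ denote probability conditional on $\max_iD_i\le C_1y_0$ and on the corresponding event for $\mathbf Y$. Since $nP(D_1>C_1y_0)=O(1)$, the conditioning event has probability bounded below. Thus $P_0\le CP$. Under $P_0$ the samples remain iid and independent of each other.

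One of the sets $\{s>m+y_1/8\}$ and $\{s<m-y_1/8\}$, call it $\mathcal E$, satisfies

$$
c\pi\le\pi_0:=P_0(s_1\in\mathcal E)\le C\pi .
$$

We next bound the moments of $\varphi_1$. On $\{D_1\le C_1y_1\}$, (A.3) gives $\varphi_1^2\le C\rho$, and by (A.11) this event contributes at most $C\sigma$ to $E_0\varphi_1^2$. Larger values of $D_1$ are possible under $P_0$ only if $y_1=p$. In that case $\rho=\sqrt p$, and for those values $\varphi_1^2\le D_1/\sqrt p$ and $\varphi_1^4\le D_1$. The last bound in (A.11) applies. Altogether,

$$
E_0\varphi_1^2\le C\sigma,\qquad E_0\varphi_1^4\le C\rho\sigma\le Cn\sigma^2 .
$$

Expanding $(\sum_{i<j}\varphi_i^2\varphi_j^2)^2$ according to the number of shared indices gives

$$
E_0|v|^4\le C\{n^4\sigma^4+n^3\sigma^2(n\sigma^2)+n^2(n\sigma^2)^2\}\le Cn^4\sigma^4 .
$$

Put $w=|A|/(\sigma\sqrt\nu)$. By Lemma 2, $|\Pi(g+e)|/\sqrt\nu\to1$ in $L^2(P_0)$. By (A.12), $w$ is thus at most the sum of a variable bounded in $L^4(P_0)$ and a variable tending to zero in $L^2(P_0)$. Therefore

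$$
E_0w^2\le C,\qquad \limsup E_0[w^2;w>z]\le Cz^{-2}\quad(z>0). \tag{A.13}
$$

*Step 3: change of measure.* For fixed $\tau>0$, define

$$
f_i=\frac{\mathbf 1\{s_i\in\mathcal E\}-\pi_0}{\sqrt{\pi_0(1-\pi_0)}},\qquad
\Lambda=\prod_{i=1}^n\Big(1+\frac{\tau f_if_i'}{\sqrt n}\Big).
$$

The negative part of $f_if_i'/\sqrt n$ is at most $C\{\pi'/(n\pi)\}^{1/2}+C\{\pi/(n\pi')\}^{1/2}$, which tends to zero. So $\Lambda\ge0$ eventually. Its conditional mean under $P_0$ given either sample is one, and $E_0\Lambda^2=(1+\tau^2/n)^n\le e^{\tau^2}$.

Let $h=g+v+e$ and $\gamma=E_0[h_{12}f_1f_2]$. The contribution of $g$ to $\gamma$ is nonnegative, because $M$ is positive semidefinite. The contribution of $e$ is $o(1)$ by Cauchy–Schwarz.

The contribution of $v$ is $2\pi_0(1-\pi_0)$ times the mean of $v[12]$ when, under $P_0$, we condition $s_1,s_3$ to lie in $\mathcal E$ and $s_2,s_4$ to lie outside it. Since $\mathcal E$ is a half-line, (A.6) shows that $v[12]\ge0$ in this situation. With probability bounded below, $m$ lies both between $s_1,s_2$ and between $s_3,s_4$. Then (A.8) gives $v[12]\ge c\rho$. Together with (A.12), this proves $\gamma\ge c\sigma$.

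Double centering the kernel $h$ under $P_0$ changes neither $A=\Pi h$ nor $\gamma$. For the centered kernel, $E_0[h_{ij}\prod_{k\in I}f_k]$ equals $\gamma$ if $I=\{i,j\}$ and vanishes for every other $I\subset\{1,\dots,n\}$. Expanding $\Lambda$, we obtain

$$
E_0[\langle A,A'\rangle\Lambda]=\frac{\tau^2}{n}\,\gamma\gamma'\operatorname{tr}\Pi=\frac{\tau^2\nu}{n}\,\gamma\gamma' .
$$

Put $U=\sqrt\nu\,\mathcal R_n^*$, so that $Uww'=\langle A,A'\rangle/(\sigma\sigma'\sqrt\nu)$. We have shown that

$$
E_0[Uww'\Lambda]\ge c\tau^2, \tag{A.14}
$$

with $c$ independent of $\tau$.

*Step 4: contradiction.* Under $P$ we have $U\Rightarrow N(0,1)$, and $EU^2\le1$ by Lemma 1. Thus $U^2$ is uniformly integrable. Since $P_0\le CP$,

$$
\limsup E_0[U^2;|U|>x]\le Ce^{-x^2/4}\qquad(x>0).
$$

Lemma 1 also gives $E_0[U^2\mid w,w']\le1$. Split the expectation in (A.14) into three parts.

- On $\{|U|\le x\}$, the contribution is at most $\frac x2E_0[(w^2+w'^2)\Lambda]\le Cx$, because $\Lambda$ has conditional mean one given either sample.
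- On $\{|U|>x,\ \max(w,w')\le z\}$, Cauchy–Schwarz bounds its upper limit by $Cz^2e^{-x^2/8+\tau^2/2}$.
- On the remaining event, Cauchy–Schwarz bounds it by $e^{\tau^2/2}\{E_0[w^2w'^2;\max(w,w')>z]\}^{1/2}$. By independence and (A.13), the upper limit is at most $Ce^{\tau^2/2}/z$.

Take $x=4\tau$ and $z=e^{\tau^2/2}$. Then $c\tau^2\le C(\tau+1)$, with constants independent of $\tau$. This is false for large $\tau$. $\square$
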